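# Step size thresholds for the Crank–Nicolson step hidden in an algorithm for split generalized mixed equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** The algorithm of Jolaoso, Oyewole, Okeke and Mewomo for split generalized mixed equilibrium problems uses a $\theta$-inverse strongly monotone mapping $h$ twice, in a forward step and again inside the resolvent. The resulting operator is a Crank–Nicolson step for the problem with $2h$ in place of $h$. We ask how large its step size $r$ may be. For constant $r$, its iterates converge weakly on every solvable problem if and only if $r\le4\theta$, and on every solvable mixed variational inequality if and only if $r<(6+4\sqrt3)\theta$. When $h$ is a gradient, the threshold lies between $16\theta$ and $16.33\theta$. For convex minimization it lies between $25.48\theta$ and $34\theta$. Strictly below the respective lower bounds, the whole algorithm converges strongly on every solvable split problem with $2h$, under the usual control conditions and provided that its two relaxation parameters are small enough.

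**Keywords:** split generalized mixed equilibrium problem, nonspreading mapping, Crank–Nicolson scheme, sharp step size, viscosity approximation

**MSC:** 65K15, 47J25, 47H05, 90C33

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. Given a monotone bifunction $\Theta:C\times C\to\mathbb R$, a mapping $h:H\to H$ and a proper lower semicontinuous convex function $\phi:C\to\mathbb R\cup\{+\infty\}$, we write $GMEP(\Theta,h,\phi)$ for the set of $x\in\operatorname{dom}\phi$ such that
$$\Theta(x,y)+\langle hx,y-x\rangle+\phi(y)-\phi(x)\ge0,\quad\forall y\in C.\tag{1}$$
For $\Theta=0$, this generalized mixed equilibrium problem is a mixed variational inequality. If also $h=\nabla G$ with $G$ convex, it is the minimization of $G+\phi$ over $C$. We assume throughout that $h$ is $\theta$-inverse strongly monotone, that is,
$$\langle hx-hy,x-y\rangle\ge\theta\|hx-hy\|^2,\quad\forall x,y\in H,$$
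with $\theta>0$. The resolvent $T_r^\Theta x$ of (1) is the unique $z\in\operatorname{dom}\phi$ with
$$\Theta(z,y)+\langle hz,y-z\rangle+\phi(y)-\phi(z)+\tfrac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$

In 2008, Takahashi and Takahashi [1] treated the case $\phi=0$ by composing $I-rh$ with the resolvent of $\Theta$ alone, for $r<2\theta$. For the plain forward–backward iteration this bound is sharp even when $hx=x/\theta$ on the real line, so gradient structure does not enlarge it. Giselsson [2] allowed $r<4\theta$ by under-relaxing the iteration.

In 2018, Jolaoso et al. [3] proposed a viscosity algorithm for two problems of type (1), coupled by a bounded linear operator, together with a fixed point problem for a nonspreading mapping. Its inner step is
$$W_r=T_r^\Theta(I-rh),\tag{2}$$
again with $r<2\theta$. The resolvent in (2) contains $h$, both in its definition [3, Lemma 2.4] and in the computation [3, Example 4.1]. Thus $h$ is used twice, and this changes the limit.

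**Example 1.1.** Let $C=\mathbb R$, $\Theta=0$, $hx=x-2$ and $\phi(x)=x^2/2$. Then $GMEP(\Theta,h,\phi)=\{1\}$, but $W_1y=4/3$ for every $y$. Taking the other two problems to be trivial shows that [3, Theorem 3.6] does not hold as printed.

In general, the fixed points of $W_r$ form the set
$$Z:=GMEP(\Theta,2h,\phi),$$
and (2) is the Crank–Nicolson scheme for that problem, a classical method for evolution variational inequalities [4]. If $h$ is linear and self-adjoint, then $W_r$ is nonexpansive for every $r>0$ in the norm $\langle x+rhx,x\rangle^{1/2}$. This suggests that the restriction $r<2\theta$ is unnecessary. Beyond it, however, the usual arguments fail.

**Example 1.2.** Let $C=\mathbb R$, $\Theta=0$, $\phi=0$, $hx=\max\{x,0\}/\theta$ and $r>2\theta$. Then $0\in Z$ and $W_ry=(1-r/\theta)y$ for $y>0$. Hence $W_r$ is not quasi-nonexpansive.

We therefore ask for which $r$ the iterates of (2) converge. The answer depends on the structure of the problem, as the following table shows.

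| Case | Structure | Weak convergence whenever $Z\ne\emptyset$ | Some solvable problem has a nontrivial cycle |
|---|---|---|---|
| I | general | $r/\theta\le4$ | $r/\theta>4$ |
| II | $\Theta=0$ | $r/\theta<6+4\sqrt3\approx12.93$ | $r/\theta\ge6+4\sqrt3$ |
| III | $h=\nabla G$ | $r/\theta<16$ | $r/\theta\ge10+2\sqrt{10}\approx16.32$ |
| IV | $\Theta=0$, $h=\nabla G$ | $r/\theta<14+2\sqrt{33}\approx25.49$ | $r/\theta\ge34$ |

The four thresholds are thus finite and distinct, and the first two are exact. In Case I the steps may also vary arbitrarily in a compact subinterval of $(0,4\theta)$. Our estimates are stable under perturbations. They give a corrected strong convergence theorem for the algorithm of [3], which extends to the interior of each convergence range when the relaxation parameters are small.

The proofs use multipliers in the spirit of Zames and Falb [5], Nevanlinna and Odeh [6], and Lessard et al. [7]. Building counterexamples from roots of unity follows Goujaud et al. [8], who did so for the heavy ball method; see also [9]. The opposite regime $r_n\to0$ for viscosity equilibrium iterations is studied in [10]. We know of no earlier determination of the thresholds for (2).

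## 2 Preliminaries

**Assumption 2.1.** Every bifunction $\Theta$ below satisfies, for all $x,y,z$ in its domain:

- L1. $\Theta(x,x)=0$;
- L2. $\Theta(x,y)+\Theta(y,x)\le0$;
- L3. $\limsup_{t\downarrow0}\Theta(tz+(1-t)x,y)\le\Theta(x,y)$;
- L4. $\Theta(x,\cdot)$ is convex and lower semicontinuous.

Extend $\phi$ by $+\infty$ outside $C$. For $x\in\operatorname{dom}\phi$ put
$$Bx=\{b\in H:\Theta(x,y)+\phi(y)-\phi(x)\ge\langle b,y-x\rangle\ \ \forall y\in C\},$$
and put $Bx=\emptyset$ otherwise. If $\Theta=0$, then $B=\partial\phi$.

The operator $B$ is monotone by L2, and its resolvent is everywhere defined (see [11] and [3, Lemma 2.4]). By Minty's theorem and the sum theorem [12], the operators $B$, $B+h$ and $B+2h$ are maximal monotone. From the definitions, $T_r^\Theta=(I+r(B+h))^{-1}$ and
$$z=W_ry\iff y-z\in r(hy+hz+Bz).\tag{3}$$
In particular, the fixed point set $F(W_r)$ equals $(B+2h)^{-1}0=Z$.

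**Lemma 2.2.** [12]

(i) A maximal monotone operator has firmly nonexpansive resolvents and a closed convex zero set. If $(x_n,\chi_n)$ lies in its graph, $x_n\rightharpoonup x$ and $\chi_n\to0$, then $x$ is a zero.

(ii) Let $Z\ne\emptyset$. If $\lim\|z_n-p\|$ exists for every $p\in Z$ and all weak cluster points of $\{z_n\}$ lie in $Z$, then $\{z_n\}$ converges weakly to a point of $Z$.

**Lemma 2.3.**

(i) [12] If $G$ is convex and $\nabla G$ is $1/\theta$-Lipschitz, then
$$G(x)-G(y)-\langle\nabla G(y),x-y\rangle\ge\tfrac\theta2\|\nabla G(x)-\nabla G(y)\|^2.$$
In particular, $\nabla G$ is $\theta$-inverse strongly monotone.

(ii) [13] If finitely many pairs $(p_i,g_i)$ in a Euclidean space satisfy $\langle g_i,p_i-p_j\rangle\ge\frac\theta2\|g_i-g_j\|^2$ for all $i,j$, then there is such a function $G$ with $\nabla G(p_i)=g_i$ for all $i$.

**Lemma 2.4.** [14] Let $S:C\to C$ be nonspreading, that is,
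$$2\|Sx-Sy\|^2\le\|Sx-y\|^2+\|x-Sy\|^2,\quad\forall x,y\in C,$$
and let $F(S)\neq\emptyset$. Then $S$ is quasi-nonexpansive and $F(S)$ is closed and convex. If $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $x\in F(S)$.

**Lemma 2.5.** [15] Suppose that $V_n\ge0$ and $V_{n+1}\le(1-t_n)V_n+t_n\Upsilon_n$, where $t_n\in(0,1)$, $\sum t_n=\infty$ and $\limsup\Upsilon_n\le0$. Then $V_n\to0$.

## 3 Main results

We first write down the algorithm of [3]. The data $(H,C,\Theta,h,\phi)$ describe its first equilibrium problem.

**Algorithm 3.1.** Let $(H_2,Q,\Theta_2,h_2,\varphi)$ be a second problem of the same kind, with resolvent $T_r^{\Theta_2}$. Let $A:H\to H_2$ be bounded and linear, let $S:C\to C$ be nonspreading, and let $f:H\to H$ be an $\ell$-contraction. Let $D:H\to H$ be bounded and linear with $\langle Dx,x\rangle\ge\bar\gamma\|x\|^2$, and let $\xi>0$ satisfy $\mu:=\bar\gamma-\xi\ell>0$. Choose $\alpha_n\in(0,1]$, $\beta_n\in[0,1]$, $\rho_n,w_n\in(0,1)$ and $r_n>0$. Starting from $x_1,d_1\in H$, compute
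$$\begin{cases}
q_n=(I-T_{r_n}^{\Theta_2})Ax_n,\\
d_{n+1}=-\gamma_nA^*q_n+\beta_nd_n,\\
y_n=x_n+d_{n+1},\\
z_n=W_{r_n}y_n,\\
s_n=(1-w_n)z_n+w_nSz_n,\\
x_{n+1}=\alpha_n\xi f(x_n)+(I-\alpha_nD)s_n,
\end{cases}\tag{4}$$
where $\gamma_n=2\rho_n\|q_n\|^2/\|A^*q_n\|^2$ if $q_n\ne0$, and $\gamma_n=0$ otherwise.

The relevant solution set is
$$\Gamma':=\{p\in Z\cap F(S):Ap\in GMEP(\Theta_2,h_2,\varphi)\}.$$

**Remark 3.2.** For $p\in\Gamma'$, firm nonexpansiveness gives
$$\langle A^*q_n,x_n-p\rangle\ge\|q_n\|^2.\tag{5}$$
Hence $\gamma_n$ is well defined when $\Gamma'\ne\emptyset$. The scaling parameter of the direction in [3] has been absorbed into $d_n$.

**Assumption 3.3.** One of the following holds.

- (I) $0<\underline L\le r_n/\theta\le L<L_*:=4$ for all $n$.
- (II) $\Theta=0$ and $r_n/\theta\equiv L<L_*:=6+4\sqrt3$.
- (III) $h=\nabla G$ with $G$ convex, and $r_n/\theta\equiv L<L_*:=16$.
- (IV) $\Theta=0$, $h=\nabla G$ with $G$ convex, and $r_n/\theta\equiv L<L_*:=14+2\sqrt{33}$.

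In the next two lemmas, $\{y_n\}$ is an *arbitrary* sequence and $z_n=W_{r_n}y_n$. The letters $c$ and $M$ denote positive constants, possibly different at each occurrence, that depend only on the case, on $L$ and on $\underline L$.

Replacing $(r_n,B,h)$ by $(tr_n,B/t,h/t)$ does not change $W_{r_n}$. We may therefore take $\theta=1/L$, so that $r_n\le1$ in Case I and $r_n=1$ otherwise. By (3), there is $b_n\in Bz_n$ with
$$y_n-z_n=r_n(hy_n+hz_n+b_n).\tag{6}$$
Put
$$e_n=y_n-z_{n-1},\quad v_n=z_n-z_{n-1},\quad\nu_n=v_n-v_{n-1},\quad a_n=hz_n-hz_{n-1}.$$
Then
$$v_n+r_n(hz_{n-1}+hz_n+b_n)=\varepsilon_n,\tag{7}$$
where $\varepsilon_n=e_n-r_n(hy_n-hz_{n-1})$ has norm at most $(1+L)\|e_n\|$.

We often omit the index $n$, and mark the indices $n-1$ and $n-2$ by one and two primes. Two consecutive instances of (7) give
$$\frac vr-\frac{v'}{r'}+a+a'=-(b-b')+\frac\varepsilon r-\frac{\varepsilon'}{r'}.\tag{8}$$
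Finally, set
$$N_n=\sum_{j=0}^2\big(\|v_{n-j}\|^2+\|e_{n-j}\|^2\big),\qquad\omega_n=(\|e_n\|+\|e_{n-1}\|)\sqrt{N_n}.$$
Let $R_n=\|a\|^2+\|a'\|^2+\|\nu\|^2$ in Case II, and $R_n=\|a\|^2$ in the other cases.

**Lemma 3.4.** *Under Assumption 3.3 there are numbers $\mathcal E_n$, $n\ge4$, such that*
$$c\|v_n/r_n-a_n\|^2\le\mathcal E_n\le MN_n\tag{9}$$
*and, for $n\ge5$,*
$$\mathcal E_n+cR_n\le\mathcal E_{n-1}+M\omega_n.\tag{10}$$

*Proof.* **Case I.** Put $\hat v=v/r$ and $\mathcal E_n=\|\hat v-a\|^2$, so that (9) is clear. Since $\langle b-b',\hat v\rangle\ge0$, equation (8) gives
$$\|\hat v\|^2+\langle a,\hat v\rangle\le\langle\hat v'-a',\hat v\rangle+M\omega_n\le\sqrt{\mathcal E_{n-1}}\,\|\hat v\|+M\omega_n.\tag{11}$$
Hence $\|\hat v\|^2+2\langle a,\hat v\rangle\le\mathcal E_{n-1}+M\omega_n$. Since $r\le1$, we also have
$$\|\hat v\|^2+2\langle a,\hat v\rangle=\mathcal E_n+4\langle a,\hat v\rangle-\|a\|^2\ge\mathcal E_n+(4/L-1)\|a\|^2.\tag{12}$$
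This proves (10).

**Preparation for Cases II–IV.** Put $\lambda=1/L_*<\theta$ and $u=v-\lambda a$. Inverse strong monotonicity at the pairs $(z_n,z_{n-1})$ and $(z_n,z_{n-2})$ gives
$$\langle a,u\rangle\ge(\theta-\lambda)\|a\|^2,\qquad\langle a+a',u+u'\rangle\ge0.\tag{13}$$

When $\Theta=0$, define
$$\Phi_{k,n}=\phi(z_k)-\phi(z_n)-\langle b_n,z_k-z_n\rangle\ge0,\qquad\Psi_n=\Phi_{n-1,n}+\Phi_{n-2,n}.$$
We have $\Phi_{k,n}\le\langle b_n-b_k,z_n-z_k\rangle$, so (7) gives $\Psi_n\le MN_n$. Moreover,
$$\langle b-b',z_n-z_k\rangle=\Phi_{k,n}-\Phi_{k,n-1}+\Phi_{n,n-1}.$$
Add these identities for $k=n-1,n-2,n-3$ with weights $1,1,\tau$, where $0\le\tau\le1$. For
$$t_\tau=2v+v'+\tau(v+v'+v'')$$
we obtain $\langle b-b',t_\tau\rangle\ge\Psi_n-\Psi_{n-1}$. By (8),
$$\langle\nu+a+a',t_\tau\rangle\le\Psi_{n-1}-\Psi_n+M\omega_n.\tag{14}$$

**Case II.** Here $12\lambda^2+12\lambda=1$, so $\lambda<1/12$. Define
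$$P=\tfrac32(1+\lambda)\|v\|^2+\tfrac\lambda2\|\nu\|^2+\lambda\big(\tfrac12-3\lambda\big)\langle a,a+\nu\rangle.$$
Since $\langle a,a+\nu\rangle\ge-\frac14\|\nu\|^2$, we have $P\ge\frac32\|v\|^2$. The key identity is
$$\begin{aligned}
\langle\nu+a+a',t_\lambda\rangle={}&P-P'+\big(\tfrac32+\lambda\big)\langle a+a',u+u'\rangle+\lambda\langle a,u\rangle+\lambda\langle a',u'\rangle\\
&+\tfrac\lambda2\big\|\nu'-\nu-a-\big(\tfrac12+3\lambda\big)a'\big\|^2\\
&+\tfrac{1-3\lambda}2\big\|\nu+\big(\tfrac12-\lambda\big)a+\big(\tfrac12+\lambda\big)a'\big\|^2.
\end{aligned}\tag{15}$$
To check it, write $t_\lambda=\frac32(1+\lambda)(v+v')+\frac{1-\lambda}2\nu-\lambda\nu'$ and sort the right side by its degree in $(a,a')$. The terms of degree zero add up to $\langle\nu,t_\lambda\rangle$, and those of degree one to $\langle a+a',t_\lambda\rangle$. The terms of degree two add up to
$$\tfrac18(1-12\lambda-12\lambda^2)\big[(1+\lambda)\|a\|^2+2(1-\lambda)\langle a,a'\rangle+(1-2\lambda)\|a'\|^2\big]=0.$$

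By (13) and the last square, the right side of (15) is at least $P-P'+cR_n$. Together with (14), this proves the lemma with $\mathcal E_n=P+\Psi_n$.

**Cases III and IV.** Let $\kappa=1$ in Case III and $\kappa=3$ in Case IV. In both cases $(1-8\lambda)^2=4\kappa\lambda$ and $\lambda\le1/16$. By Lemma 2.3(i),
$$G_{k,n}:=G(z_k)-G(z_n)-\langle hz_n,z_k-z_n\rangle-\tfrac\lambda2\|hz_k-hz_n\|^2\ge\tfrac{\theta-\lambda}2\|hz_k-hz_n\|^2.$$
Direct expansion gives
$$\langle a,u\rangle=G_{n-1,n}+G_{n,n-1},\qquad\langle a',u\rangle=G_{n,n-2}-G_{n,n-1}-G_{n-1,n-2}.$$
Hence $G_{n,n-1}\le L\|v\|^2$ and
$$\langle2a+a',u\rangle\ge(\theta-\lambda)\|a\|^2+G_{n,n-1}-G_{n-1,n-2}.\tag{16}$$

Now put
$$t=\tfrac\kappa2(v+v')+\tfrac12\nu,\qquad P=\big(\tfrac\kappa2-4\lambda\big)\|v\|^2+\lambda\|a-2v\|^2.$$
Then
$$\begin{aligned}
\langle\nu+a+a',t\rangle={}&P-P'+8\lambda\langle2a+a',u\rangle+\big(\tfrac\kappa2-6\lambda\big)\langle a+a',u+u'\rangle\\
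&+\tfrac12\big\|\nu+\big(\tfrac12-6\lambda\big)a+\big(\tfrac12-2\lambda\big)a'\big\|^2.
\end{aligned}\tag{17}$$
Indeed, the terms of degree zero and one in $(a,a')$ agree on both sides, and those of degree two on the right add up to
$$\tfrac18\big[(1-8\lambda)^2-4\kappa\lambda\big]\|a+a'\|^2=0.$$

In Case III we have $t=v$, so the left side of (17) is at most $M\omega_n$ by (8) and the monotonicity of $B$. In Case IV we have $t=t_0$, and (14) applies. By (13) and (16), the lemma holds with $\mathcal E_n=P+8\lambda G_{n,n-1}$ in Case III, and with $\mathcal E_n=P+8\lambda G_{n,n-1}+\Psi_n$ in Case IV. $\square$

The next lemma replaces quasi-nonexpansiveness.

**Lemma 3.5.** *Under Assumption 3.3 there are a constant $K>0$, depending only on the case, $L$ and $\underline L$, and numbers $0\le\mathcal F_n\le MN_n$ such that, for all $p\in Z$ and $n\ge5$,*
$$\|z_n-p\|^2+\mathcal F_n+cN_n\le\|y_n-p\|^2+\mathcal F_{n-1}+K\|e_n\|^2.\tag{18}$$
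*If $L<2$, then $K$ may be taken arbitrarily small, with $c$ depending on $K$.*

*Proof.* Replace $h$ by $h-hp$ and $\phi$ by $\phi+2\langle hp,\cdot\rangle$, adjust $G$ accordingly, and translate $p$ to the origin. This preserves (6) and all increments. Now $h0=0$ and $0\in B0$.

Put $\bar v=z-y=v-e$ and $\bar a=hz-hy$, and note that $\|\bar a-a\|\le L\|e\|$. By (6),
$$\Delta:=\|z\|^2-\|y\|^2=-\|\bar v\|^2-2r\langle hy,\bar v\rangle-2r\big(\langle hy,y\rangle+\langle hz,z\rangle+\langle b,z\rangle\big).\tag{19}$$
The three terms in the last bracket are at least $\theta\|hy\|^2$, $\theta\|hz\|^2$ and $0$, respectively. We claim that
$$\Delta\le-c\|v\|^2+M\big(R_n+\|e\|^2+\|e'\|^2\big).\tag{20}$$

In Case I, put $m=(hy+hz)/2$. Then
$$\Delta\le-\|\bar v\|^2-2r\langle m,\bar v\rangle-4r\theta\|m\|^2+r\langle\bar a,\bar v\rangle\le-(1-L/4)\|\bar v\|^2+r\langle\bar a,\bar v\rangle,$$
and Young's inequality gives (20).

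In Cases III and IV, the origin minimizes $G$. Therefore
$$\langle hy,y\rangle\ge G(y)-G(0)\ge G(y)-G(z)\ge-\langle hz,\bar v\rangle.$$
Thus $\Delta\le-\|\bar v\|^2+2\langle\bar a,\bar v\rangle$, which again gives (20).

In Case II, (19) first gives
$$\Delta\le-\tfrac12\|\bar v\|^2+2\|hy\|^2.\tag{21}$$
Substituting $-2hy=\bar v+\bar a+b$ into (19) also gives
$$\Delta\le\langle\bar a,\bar v\rangle+\langle b-b',v\rangle+\langle b',v\rangle-\langle b,e\rangle-2\theta\|hy\|^2-2\langle b,z\rangle.$$
The origin minimizes $\phi$, so $\langle b',v\rangle\le\phi(z)-\phi(0)\le\langle b,z\rangle$. In addition,
$$-\langle b,e\rangle\le\langle\bar v+\bar a,e\rangle+\theta\|hy\|^2+L\|e\|^2.$$
Hence $\Delta\le-\theta\|hy\|^2+\Xi$, where
$$\Xi=\langle\bar a,\bar v\rangle+\langle b-b',v\rangle+\langle\bar v+\bar a,e\rangle+L\|e\|^2.$$
Adding $2L$ times this inequality to (21) yields $(1+2L)\Delta\le-\frac12\|\bar v\|^2+2L\Xi$. By (8), $\|b-b'\|^2\le M(R_n+\|e\|^2+\|e'\|^2)$. Young's inequality now gives (20).

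Add a sufficiently large multiple $\Lambda$ of (10) to (20), and apply Young's inequality to $\omega_n$. For suitable $c,M_1>0$ we obtain
$$\Delta+\Lambda\mathcal E_n+6c\|v_n\|^2\le\Lambda\mathcal E_{n-1}+cN_n+M_1\big(\|e_n\|^2+\|e_{n-1}\|^2\big).\tag{22}$$
Put $\sigma_n=2c\|v_n\|^2+(2c+M_1)\|e_n\|^2$. After $cN_n$ is added to both sides, the right side is at most $\Lambda\mathcal E_{n-1}+\sigma_n+\sigma_{n-1}+\sigma_{n-2}$. This gives (18) with
$$\mathcal F_n=\Lambda\mathcal E_n+2\sigma_n+\sigma_{n-1},\qquad K=3(2c+M_1).$$

If $L<2$, then (19) gives $\Delta\le-(1-L/2)\|\bar v\|^2$. Hence $\Delta\le-\frac\epsilon2\|v\|^2+\epsilon\|e\|^2$ for every small $\epsilon>0$. So (22) holds with $\Lambda=0$, $c=\epsilon/12$ and $M_1=\epsilon$. $\square$

**Theorem 3.6.** *Let $Z\ne\emptyset$, $z_0\in H$ and $z_n=W_{r_n}z_{n-1}$. Under Assumption 3.3, $\{z_n\}$ converges weakly to a point of $Z$, and*
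$$\operatorname{dist}\big(0,(B+2h)z_n\big)=o(n^{-1/2}).$$
*Weak convergence also holds, for every $\Theta$ and $h$, when $r_n\equiv4\theta$.*

*Proof.* Here $e_n=0$. By (18), $\sum N_n<\infty$ and $\|z_n-p\|^2+\mathcal F_n$ converges for every $p\in Z$. Since $\mathcal F_n\to0$, the limit of $\|z_n-p\|$ exists.

By Lemma 3.4, $\{\mathcal E_n\}$ is nonincreasing and summable, so $\mathcal E_n=o(1/n)$. By (7),
$$a_n-v_n/r_n=b_n+2hz_n\in(B+2h)z_n.$$
Thus (9) gives the rate, and Lemma 2.2 gives weak convergence.

For the endpoint, take $r=1$ and $\theta=1/4$. Equation (19) gives
$$\|z_n-p\|^2+\tfrac12\|hz_n-hp\|^2+\|v_n+hz_{n-1}-hp\|^2\le\|z_{n-1}-p\|^2+\tfrac12\|hz_{n-1}-hp\|^2.\tag{23}$$
Hence $\{z_n\}$ is bounded and $v_n+hz_{n-1}-hp\to0$.

Inequalities (11) and (12) remain valid for $L=4$. They show that $\{\mathcal E_n\}$ is nonincreasing and, after squaring (11), that
$$\langle a_n,v_n\rangle^2\le(\mathcal E_{n-1}-\mathcal E_n)\|v_n\|^2\to0.$$
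Therefore $a_n\to0$, and so $v_{n+1}-v_n\to0$. For each fixed $j$ this gives $z_{n+j}-z_n-jv_n\to0$. Since $\{z_n\}$ is bounded and $j$ is arbitrary, $v_n\to0$. Consequently $hz_n\to hp$ and $b_n+2hz_n\to0$. By (23), $\lim\|z_n-p\|$ exists, and Lemma 2.2 applies again. $\square$

**Theorem 3.7.** *Let $\Gamma'\ne\emptyset$ and let Assumption 3.3 hold. There is $\delta\in(0,1)$, depending only on the case, $L$ and $\underline L$, with the following property. Suppose that*

- (C1) *$\alpha_n\to0$ and $\sum\alpha_n=\infty$;*
- (C2) *$\beta_n^2/\alpha_n\to0$;*
- (C3) *$\inf\rho_n>0$, $\inf w_n>0$ and $\rho_n,w_n\le\delta$ for all $n$.*

*Then the sequence $\{x_n\}$ of Algorithm 3.1 converges strongly to the unique $p\in\Gamma'$ such that*
$$\langle(D-\xi f)p,x-p\rangle\ge0,\quad\forall x\in\Gamma'.\tag{24}$$
*If $L<2$, every $\delta\in(0,1)$ has this property.*

*Proof.* The set $\Gamma'$ is closed and convex, and $D-\xi f$ is Lipschitz and $\mu$-strongly monotone. So (24) has a unique solution $p$.

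Fix $c$ and $K$ from Lemma 3.5 and put $\delta=1/(1+12K)$. If $L<2$, this number can be made arbitrarily close to $1$. From now on $M$ may depend on all the data, and $n$ is large.

Write $g_n=\gamma_nA^*q_n$ and $X_n=\|x_n-p\|$. By (5), Lemma 2.4 and (C3),
$$\|x_n-g_n-p\|^2\le X_n^2-(1/\rho_n-1)\|g_n\|^2\le X_n^2-12K\|g_n\|^2,$$
$$\|s_n-p\|^2\le\|z_n-p\|^2-(1/w_n-1)\|s_n-z_n\|^2\le\|z_n-p\|^2-12K\|s_n-z_n\|^2.$$
We have $y_n=x_n-g_n+\beta_nd_n$, $\beta_n\to0$ and $\|g_n\|^2\ge\frac12\|d_{n+1}\|^2-\beta_n^2\|d_n\|^2$. The first estimate therefore gives
$$\|y_n-p\|^2\le(1+M\beta_n^2)X_n^2-6K\|d_{n+1}\|^2+K\|d_n\|^2.\tag{25}$$
Next, $x_{n+1}=s_n+\alpha_nk_n$ with $k_n=\xi f(x_n)-Ds_n$. The second estimate gives
$$\begin{aligned}
\|x_{n+1}-p\|^2\le{}&\|z_n-p\|^2-6K\|s_n-z_n\|^2-3K\|x_{n+1}-z_n\|^2\\
&+2\alpha_n\langle k_n,s_n-p\rangle+M\alpha_n^2\|k_n\|^2.
\end{aligned}\tag{26}$$

Define
$$V_n=X_n^2+\mathcal F_{n-1}+\tfrac c2N_{n-1}+3K\|x_n-z_{n-1}\|^2+2K\|d_n\|^2,$$
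$$\Sigma_n=\tfrac c2(N_n+N_{n-1})+K\big(\|x_n-z_{n-1}\|^2+\|d_n\|^2+\|d_{n+1}\|^2+\|s_n-z_n\|^2\big).$$
Add (18), (25) and (26), and use $\|e_n\|^2\le2\|x_n-z_{n-1}\|^2+2\|d_{n+1}\|^2$. This yields
$$V_{n+1}+\Sigma_n\le V_n+M\beta_n^2X_n^2+2\alpha_n\langle k_n,s_n-p\rangle+M\alpha_n^2\|k_n\|^2.\tag{27}$$

Since $z_n-x_n=v_n-e_n+d_{n+1}$, each of $\|z_n-x_n\|^2$, $\|s_n-x_n\|^2$ and $V_n-X_n^2$ is at most $M\Sigma_n$. Put $\psi_n=\langle\xi f(p)-Dp,x_n-p\rangle$. From $k_n=(\xi f-D)x_n+D(x_n-s_n)$ we obtain
$$\|k_n\|\le M\big(1+X_n+\sqrt{\Sigma_n}\big),$$
$$\langle k_n,s_n-p\rangle\le-\mu X_n^2+\psi_n+M\sqrt{\Sigma_n}\big(1+X_n+\sqrt{\Sigma_n}\big).$$
By Young's inequality, the right side of (27) is at most
$$V_n-2\mu\alpha_nX_n^2+2\alpha_n\psi_n+\big(\tfrac14+M\alpha_n\big)\Sigma_n+M(\alpha_n^2+\beta_n^2)X_n^2+M\alpha_n^2.$$
Using (C1), (C2) and $V_n-X_n^2\le M\Sigma_n$, we conclude that
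$$V_{n+1}\le(1-\mu\alpha_n)V_n+\alpha_n\Upsilon_n,\qquad\Upsilon_n:=2\psi_n+M\alpha_n-\frac{\Sigma_n}{2\alpha_n}.\tag{28}$$
Since $\Upsilon_n\le\frac\mu2V_n+M$, the sequence $\{V_n\}$ is bounded, and hence so is $\{x_n\}$.

Suppose that $\Upsilon_n\ge\epsilon>0$ along a subsequence. Passing to a further subsequence, let $x_n\rightharpoonup\bar x$. Along it $\Sigma_n=O(\alpha_n)\to0$, so $z_n\rightharpoonup\bar x$. We check the three conditions that define $\Gamma'$.

- By (7), $b_n+2hz_n=a_n+(\varepsilon_n-v_n)/r_n\to0$. Lemma 2.2(i) gives $\bar x\in Z$.
- We have $Sz_n-z_n=(s_n-z_n)/w_n\to0$. Lemma 2.4 gives $\bar x\in F(S)$.
- We have $g_n=\beta_nd_n-d_{n+1}\to0$ and $2\rho_n\|q_n\|\le\|A\|\|g_n\|$. Hence $q_n/r_n\to0$ and $T_{r_n}^{\Theta_2}Ax_n\rightharpoonup A\bar x$. Lemma 2.2(i), applied to the second problem, gives $A\bar x\in GMEP(\Theta_2,h_2,\varphi)$.

Thus $\bar x\in\Gamma'$, and (24) gives $\lim\psi_n\le0$ along the subsequence. This contradicts $\Upsilon_n\ge\epsilon$. Hence $\limsup\Upsilon_n\le0$, and Lemma 2.5 applied to (28) gives $V_n\to0$. $\square$

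To solve the split problem originally posed in [3], it is enough to halve $h$. Since $h/2$ is $2\theta$-inverse strongly monotone, Theorem 3.7 has the following consequence.

**Corollary 3.8.** *Suppose that*
$$\Gamma:=\{p\in GMEP(\Theta,h,\phi)\cap F(S):Ap\in GMEP(\Theta_2,h_2,\varphi)\}\ne\emptyset.$$
*Run Algorithm 3.1 with $h/2$ in both factors of (2). Then Theorem 3.7 holds with $\Gamma$ in place of $\Gamma'$, and with the four values of $L_*$ replaced by $8$, $12+8\sqrt3$, $32$ and $28+4\sqrt{33}$.*

**Remark 3.9.** For $L>2$, a restriction on $\delta$ is necessary. Take the data of Example 1.2 with $r=L\theta$, which have the structure required in all four cases. Let $A=S=I$, $Q=\{0\}$, $f=0$, $D=\frac12I$, $\beta_n=0$, $\rho_n\equiv\rho>\frac12$ and $x_1<0$. Then $\Gamma'=\{0\}$ and
$$x_{n+1}=(1-\alpha_n/2)(L-1)(2\rho-1)x_n.$$
Under (C1), this sequence is unbounded once $\rho>L/(2L-2)$.

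## 4 Examples

The examples of this section establish the last column of the table.

**Theorem 4.1.** *Let $L=r/\theta$. There is a finite-dimensional problem with $C$ a polytope, $\phi=0$ and $Z\ne\emptyset$ for which $W_r$ has a nontrivial cycle, in each of the following situations:*

1. *$L>4$;*
2. *$L\ge6+4\sqrt3$, with $\Theta=0$;*
3. *$L\ge10+2\sqrt{10}$, with $h$ a gradient;*
4. *$L\ge34$, with $\Theta=0$ and $h$ a gradient.*

*If the inequality for $L$ is strict, the remaining data can be chosen so that $\Gamma'\ne\emptyset$ and Algorithm 3.1 with $r_n\equiv r$ fails to converge for every choice of $\alpha_n,\beta_n,\rho_n,w_n$.*

*Proof.* By scaling, let $r=1$ and $\theta=1/L$. Regard $H=\mathbb C^d$ as a real Hilbert space. Given $N$-th roots of unity $\zeta_k$, weights $m_k>0$ and numbers $\eta_k\in\mathbb C$, put
$$p_n=(\sqrt{m_k}\,\zeta_k^n)_{k},\qquad g_n=(\sqrt{m_k}\,\eta_k\zeta_k^n)_{k},\qquad\tau_k=-(1-\bar\zeta_k)-(1+\bar\zeta_k)\eta_k.$$
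Let $C=\operatorname{conv}\{p_n\}$ and $\Theta(x,y)=\langle Jx,y-x\rangle$. We use one of two skew operators:

- $J=0$, in which case we set $\tilde\tau_k=\tau_k$;
- $J=\operatorname{diag}(i\operatorname{Im}\tau_k)$, in which case we set $\tilde\tau_k=\operatorname{Re}\tau_k$.

We need a $1/L$-inverse strongly monotone $h$ with $hp_n=g_n$. If $d=1$ and $|\eta_1|^2=L\operatorname{Re}\eta_1$, multiplication by $\eta_1$ will do. By Lemma 2.3, a gradient with this property exists whenever the numbers
$$\begin{aligned}
Y_j&:=\langle g_n,p_n-p_{n-j}\rangle-\tfrac1{2L}\|g_n-g_{n-j}\|^2\\
&=\sum_km_k\operatorname{Re}\big[(1-\zeta_k^j)(\eta_k-|\eta_k|^2/L)\big]
\end{aligned}$$
are nonnegative for $1\le j<N$. For any such $h$, Brouwer's theorem applied to $P_C(I-J-2h)$, with $P_C$ the metric projection, shows that $Z\ne\emptyset$.

By (3), $W_1y=p_n$ if and only if
$$\langle y-hy-p_n-g_n-Jp_n,\ p_n-p_{n-j}\rangle\ge0,\quad1\le j<N.$$
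At $y=p_{n-1}$ the left side equals
$$X_j:=\sum_km_k\operatorname{Re}\big[(1-\zeta_k^j)\tilde\tau_k\big].$$
Thus $\{p_n\}$ is a cycle of $W_1$ if all $X_j\ge0$.

If all $X_j>0$, then $W_1$ maps a whole neighbourhood of $p_{n-1}$ to $p_n$. In that case let the second problem have $Q=H_2$ and zero data. Take $S=I$, $f=0$, $d_1=0$, $x_1=p_0$ and $D=\epsilon I$, with $\epsilon>0$ small. Then $\Gamma'=Z$, and induction gives $x_{n+1}=(1-\epsilon\alpha_n)p_n$, which does not converge.

Examples 4.2–4.5 supply the required numbers. $\square$

**Example 4.2 (a regular polygon).** Let $L>4$. Choose $N\ge3$ so large that $\vartheta=\pi/N$ satisfies $(L-2)\cos\vartheta>2$. Take $d=1$, $m_1=1$, the second choice of $J$, and
$$\zeta_1=e^{2i\vartheta},\qquad\eta_1=\tfrac L2(1-e^{i\vartheta}).$$
Then $|\eta_1|^2=L\operatorname{Re}\eta_1$ and
$$X_j=(1-\cos2j\vartheta)(1-\cos\vartheta)\big((L-2)\cos\vartheta-2\big)>0,\quad1\le j<N.$$

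**Example 4.3 (a linear variational inequality on a triangle).** Take $N=3$, $d=1$, $m_1=1$, $J=0$, and
$$\zeta_1=e^{2\pi i/3},\qquad\eta_1=\tfrac L4(2-\sqrt3-i).$$
Again $|\eta_1|^2=L\operatorname{Re}\eta_1$, and
$$X_1=\tfrac{\sqrt3}4L-3,\qquad X_2=\tfrac{2\sqrt3-3}4\big(L-6-4\sqrt3\big).$$
Both numbers are nonnegative for $L=6+4\sqrt3$ and positive for larger $L$.

**Example 4.4 (a gradient on a tetrahedron).** Put $s=1+\sqrt{10}$. Take $N=4$, $d=2$, the second choice of $J$, and
$$(\zeta_k)=(i,-1),\qquad(m_k)=\Big(1,\frac{2s}{1+s^2}\Big),\qquad(\eta_k)=\Big(\frac{L(1-is)}{1+s^2},\frac L2\Big).$$
Then $Y_1=Y_2=0$ and $Y_3=Lm_2>0$. Moreover,
$$X_1=X_3=\frac{\sqrt{10}\,(L-10-2\sqrt{10})}{1+s^2},\qquad X_2=2X_1+8m_2.$$

**Example 4.5 (smooth convex minimization over a simplex).** Take $L=34$, $N=6$, $d=3$, $J=0$, and
$$(\zeta_k)=(e^{\pi i/3},e^{2\pi i/3},-1),\qquad(m_k)=(20,2,1),$$
$$(\eta_k)=\Big(-\frac{1+3\sqrt3\,i}{10}-s,\ \ 2-3\sqrt3\,i,\ \ 17\Big),$$
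where $s\ge0$. Then
$$(X_1,\dots,X_5)=(6,\ 30s,\ 60s,\ 18+60s,\ 30s).$$
At $s=0$ we have
$$(Y_1,\dots,Y_5)=\tfrac1{170}(201,\ 3,\ 2154,\ 3,\ 6321).$$
Hence all ten numbers are positive for small $s>0$. The same $h$ is $1/L$-inverse strongly monotone for every $L\ge34$.

Theorems 3.6 and 4.1 together give two exact thresholds.

**Corollary 4.6.** *Fix $r,\theta>0$. The iterates of $W_r$ converge weakly from every starting point, for every problem with $Z\ne\emptyset$, if and only if $r\le4\theta$. They do so for every such problem with $\Theta=0$ if and only if $r<(6+4\sqrt3)\theta$.*

**Remark 4.7.** We have not determined the exact thresholds in Cases III and IV, nor the largest admissible $\delta$ in Theorem 3.7.
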